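\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Doubly exponential overshoot of the proximal gradient method with an interval valued $\ell_1$ weight}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In this article, we consider a smooth convex loss on $\R^n$ with an $\ell_1$ penalty whose weight is an interval $[a,b]$, and we ask which Pareto optimal point the interval valued proximal gradient method selects when it starts from the origin. We compare the $\ell_1$ norm of its limit with the least $\ell_1$ norm of a Pareto optimal point. For a strongly convex loss and $a=b$, the ratio is one. We prove that for every $a<b$ its worst case is $\exp(\exp(\Theta(n)))$. The reason is that the interval acts as a ratchet, which turns oscillations of the iterates into growth of their norm. The upper bound holds for all convex losses with $1$-Lipschitz gradient, and it yields convergence of the whole sequence as soon as the upper endpoint function has a minimizer. For quadratic losses, as in the lasso and in portfolio selection with interval transaction costs, the ratio can still exceed $\exp(c\sqrt n)$.

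\medskip
\noindent\textbf{Keywords:} Interval valued optimization; Proximal gradient method; $\ell_1$ regularization; Self-contracted sequence.

\medskip
\noindent\textbf{MSC classification:} 65K05, 90C25, 90C29, 90C70

\section{Introduction}

A descent method for a multiobjective problem does not ask the user for weights. It generates them along the way, and so it decides by itself which Pareto point is returned. This is true of the steepest descent method of Fliege and Svaiter~\cite{FS}, of the proximal gradient method of Tanabe et al.~\cite{TFY1}, and of the interval valued steepest descent method of Mondal and Ghosh~\cite{MG}.

\medskip
\noindent Recently, Jayswal and Sunidhi~\cite{JS} extended these methods to composite interval valued objectives. In their examples the nonsmooth term is an $\ell_1$ distance with interval weights, which serves as a regularizer or as an uncertain transaction cost. Such a term is meant to keep the solution small, and it is natural to ask whether it still does. Suppose that the method starts where the penalty vanishes. \emph{How much larger than the smallest Pareto optimal point can its output be?}

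\medskip
\noindent The available convergence theory does not answer this question. In~\cite{JS}, boundedness of the iterates is derived from an assumed bound on a level set. The convex rate of Tanabe et al.~\cite{TFY2} also rests on a boundedness assumption, and Bello-Cruz et al.~\cite{BMPS} assume that every decreasing sequence of objective vectors is dominated by an attained one. Jayswal et al.~\cite{JSH} treat an interval valued lasso through a scalarization fixed in advance, so that no selection takes place. For a real weight, the iterates approach every minimizer $x^*$ monotonically~\cite{BT}, and hence those started at the origin satisfy $\|x^k\|_1\le(1+\sqrt n)\|x^*\|_1$.

\medskip
\noindent A related line of work bounds the length of convex gradient curves, and more generally of self-contracted curves, in terms of their diameter. We refer to Manselli and Pucci~\cite{MP}, Daniilidis et al.~\cite{DDDL}, Gupta et al.~\cite{GBR} and, for proximal gradient sequences, B\"ohm and Daniilidis~\cite{BD}. We also recall an informal announcement by Bubeck, of joint work with Angel, Merch\'an and Nazarov, that the optimal constant is exponential in the dimension. These results do not apply to our question, because here the diameter is the unknown. It turns out that the interval weight converts the length of a curve of directions into the \emph{logarithm} of the norm.

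\medskip
\noindent Our contributions are as follows.
\begin{itemize}
\item For every interval of positive width, we construct strongly convex problems on which the $\ell_1$ norm of the limit is at least $\exp(1.1^n)$ times that of the smallest Pareto optimal point, for large $n$.
\item We prove an upper bound of the same doubly exponential order, which depends only on the dimension. It gives convergence without a level set or domination assumption.
\item We show that the ratio is superpolynomial already for quadratic losses, and we interpret this for portfolio rebalancing.
\end{itemize}

\noindent Section~\ref{s2} introduces the problem. Section~\ref{s3} describes the method and states the main theorem. The upper bound is proved in Section~\ref{s4} and the lower bounds in Section~\ref{s5}. Section~\ref{s6} contains the application, and Section~\ref{s7} lists what remains open.

\section{Preliminaries}\label{s2}

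\subsection*{Notations and basic concepts}
We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the vector of ones and $\R^n_{++}$ for the open positive orthant. Inequalities between vectors, and the operations $s_+=\max\{s,0\}$ and $s_-=\max\{-s,0\}$, are understood componentwise. The variation of a finite sequence is the sum of the norms of its increments. Intervals are compared through both endpoints.

\subsection*{Interval valued composite optimization problem}
Fix $0<a<b$. Throughout, $f:\R^n\to\R$ is convex with a $1$-Lipschitz gradient. Any other Lipschitz constant is reduced to this one by rescaling the objective. We put $F_\lambda=f+\lambda\|\cdot\|_1$ and consider
\[
\textbf{IVOP}_{\ell_1}\qquad \min_{x\in\R^n}\ F(x):=f(x)\oplus[a,b]\odot\|x\|_1=[F_a(x),F_b(x)].
\]
This is the problem of~\cite{JS} with one objective. Its smooth part has width zero, so the standing assumption of~\cite{JS} on the widths of the two summands is satisfied.

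\begin{definition}[Pareto optimality]
A point $x$ is Pareto optimal if there is no $y\ne x$ with $F_a(y)\le F_a(x)$ and $F_b(y)\le F_b(x)$.
\end{definition}

\noindent We denote by $x^*$ a minimizer of $F_b$, and we shall often use the identity
\begin{equation}\label{id}
F_\lambda=F_b-(b-\lambda)\|\cdot\|_1 .
\end{equation}
If $f$ is strongly convex, then $x^*$ is unique and Pareto optimal. By~\eqref{id}, it dominates every other point $x$ with $\|x\|_1\le\|x^*\|_1$. Thus $x^*$ is the Pareto optimal point of least $\ell_1$ norm.

\section{Proximal gradient method}\label{s3}

For IVOP$_{\ell_1}$, Algorithm~1 of~\cite{JS} computes the minimizer $d^k$ of $\psi(x^k;d)+\frac12\|d\|^2$, where
\[
\psi(x;d)=\ip{\nabla f(x)}{d}+\max_{\lambda\in[a,b]}\lambda\big(\|x+d\|_1-\|x\|_1\big).
\]
It then backtracks from $t=1$ until $F_\lambda(x^k+td^k)\le F_\lambda(x^k)+\sigma t\psi(x^k;d^k)$ for $\lambda=a,b$, and sets $x^{k+1}=x^k+td^k$. We take $\sigma\le\frac12$ and stopping tolerance zero. If the method stops, we continue the sequence as a constant.

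\begin{lemma}\label{basic}
The step $t=1$ is always accepted, and there are $\lambda_k\in[a,b]$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $x^{k+1}=\operatorname{prox}_{\lambda_k\|\cdot\|_1}(x^k-\nabla f(x^k))$. Moreover, $\lambda_k=b$ if $\|x^{k+1}\|_1>\|x^k\|_1$, and $\lambda_k=a$ if $\|x^{k+1}\|_1<\|x^k\|_1$.
\item $F_\lambda(x^{k+1})\le F_\lambda(x^k)-\frac12\|d^k\|^2$ for every $\lambda\in[a,b]$.
\item $\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2\big(F_{\lambda_k}(z)-F_{\lambda_k}(x^{k+1})\big)$ for every $z\in\R^n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The objective of the subproblem is $1$-strongly convex and vanishes at $d=0$, so $\psi(x^k;d^k)\le-\|d^k\|^2$. By the descent lemma,
\[
F_\lambda(x^k+d^k)-F_\lambda(x^k)\le\psi(x^k;d^k)+\tfrac12\|d^k\|^2\le\tfrac12\psi(x^k;d^k).
\]
This proves the acceptance of $t=1$ and (ii). The subproblem is a minimax problem which is strongly convex in $d$ and affine in $\lambda\in[a,b]$. Hence it has a saddle point $(d^k,\lambda_k)$, and the two saddle conditions are (i). Assertion (iii) is the usual inequality for a proximal gradient step on $F_{\lambda_k}$~\cite[Lemma~2.3]{BT}.
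\end{proof}

\noindent Assertion (i) describes a ratchet. An increase of the norm is charged at the rate $b$, while a decrease is rewarded only at the rate $a$. In between, the method moves along a level set of the norm.

\begin{definition}[Overshoot]
Let $\Omega_n$ be the supremum of $\|\hat x\|_1/\|x^*\|_1$ over all strongly convex $f$ on $\R^n$ with $x^*\neq0$, where $\hat x$ is the limit of the iterates started at $x^0=0$. The limit exists by Corollary~\ref{conv} below. Let $\Omega_n^Q$ be the same supremum over strongly convex quadratic $f$.
\end{definition}

\begin{theorem}\label{main}
There is an absolute constant $n_0$ such that, for all $0<a<b$ and $n\ge n_0$,
\[
\exp(1.1^n)\le\Omega_n\le\exp(10^{17n})\qquad\text{and}\qquad\Omega_n^Q\ge\exp(\sqrt n/5000).
\]
In particular, $\log\log\Omega_n=\Theta(n)$.
\end{theorem}

\section{Convergence analysis}\label{s4}

In this section, we prove the upper bound. After normalization, the iterates satisfy a self-contraction inequality with a drift, in which the logarithm of the norm plays the role of time. The following result shows that this time is at most exponential in the dimension. Its proof gains one coordinate at a time from distance functions, in the spirit of the strainers of~\cite{BGP}.

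\begin{proposition}\label{geo}
Let $0<c\le1$, let $p_0,\dots,p_N$ lie in the closed unit ball of $\R^n$, and let $\tau_0<\dots<\tau_N$. Put $\pi_k=\|p_k\|^2$ and $\delta_k=\tau_k-\tau_{k-1}$. If
\begin{equation}\label{drift}
\|p_k-p_l\|^2\le\|p_{k-1}-p_l\|^2+\delta_k(\pi_l-\pi_k)-c^2\delta_k^2\qquad(1\le k\le l\le N),
\end{equation}
then $\tau_N-\tau_0\le10^{16n+7}/c^2$.
\end{proposition}
\begin{proof}
Let $\alpha<\beta$ be indices and $L=\tau_\beta-\tau_\alpha$. We call $[\alpha,\beta]$ an \emph{$(r,\epsilon)$-block} if
\[
\|p_k-p_\beta\|\le\epsilon L\quad\text{and}\quad\pi_\beta-\pi_k\le\epsilon^2L\qquad(\alpha\le k\le\beta),
\]
and if there is an orthogonal projection $P$ of rank $r$ such that $(Pp_k)_{\alpha\le k\le\beta}$ has variation at most $\epsilon L$.

\medskip
\noindent\emph{Claim. If there is an $(r,\epsilon)$-block and $\theta:=2000\epsilon\le c$, then $r<n$ and there is an $(r+1,10^8\epsilon)$-block.}

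\medskip
\noindent The claim implies the proposition. Indeed, if $T=\tau_N-\tau_0>10^{16n+7}/c^2$, then $[0,N]$ is a $(0,T^{-1/2})$-block and $2000\cdot10^{8n}T^{-1/2}\le c$. The claim then applies successively for $r=0,\dots,n$ and gives $n<n$. We prove the claim in four steps.

\medskip
\noindent\emph{Step 1: a subsequence that moves at speed at least $\theta/\sqrt2$.} For $\alpha\le k\le\beta$, put
\[
m_k=\pi_k+\theta^2\tau_k,\qquad M_k=\min_{k\le l\le\beta}m_l,\qquad G=\{k:m_k=M_k\}.
\]
Note that $\beta\in G$. Let $\alpha\le i<\beta$, and let $j$ be the first element of $G$ greater than $i$. For $i<k\le j$ we have $m_k\ge m_j$, that is, $\pi_k-\pi_j\ge\theta^2(\tau_j-\tau_k)$. Summing~\eqref{drift} over these $k$ with $l=j$, and using $\theta\le c$, we obtain
\begin{equation}\label{gap}
\|p_i-p_j\|^2\ge\theta^2\sum_{k=i+1}^j\delta_k(\tau_j-\tau_{k-1})\ge\frac{\theta^2}2(\tau_j-\tau_i)^2 .
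\end{equation}
The points of the block have diameter at most $2\epsilon L$. Taking $i=\alpha$, we see that the first element of $G$ has time at most $\tau_\alpha+L/500$.

\medskip
\noindent\emph{Step 2: choice of a time.} The sequence $M_k$ is nondecreasing, and $M_\beta-M_\alpha\le(\epsilon^2+\theta^2)L\le2\theta^2L$. Let $\omega$ be the measure on $\R$ with an atom of mass
\[
\frac{M_k-M_{k-1}}{2\theta^2}+\frac{\|P(p_k-p_{k-1})\|}{\epsilon}
\]
at $\tau_k$, for $\alpha<k\le\beta$. Its total mass is at most $2L$. By the Hardy--Littlewood inequality, its centered maximal function exceeds $20$ on a set of Lebesgue measure at most $3\cdot2L/20<L/3$. Hence the middle third of $[\tau_\alpha,\tau_\beta]$ contains a point $t$ with
\begin{equation}\label{maxi}
\omega([t-u,t+u])\le40u\qquad\text{for all }u>0.
\end{equation}

\noindent\emph{Step 3: choice of a scale.} Let $D(u)$ be the diameter of $\{p_k:k\in G,\ |\tau_k-t|\le u\}$, and consider the set of $u>0$ with $D(u)\ge\theta u/2$. It is nonempty, by~\eqref{gap} applied to the consecutive elements $i,j$ of $G$ with $\tau_i\le t<\tau_j$. It is bounded by $4\epsilon L/\theta=L/500$. Since $D$ is nondecreasing, it has a largest element, which we call $u$ from now on.

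Choose $\beta'<\gamma$ in $G$, with times in $[t-u,t+u]$, such that $v=p_\gamma-p_{\beta'}$ satisfies $\|v\|\ge\theta u/2$. Let $\alpha'$ be the last element of $G$ with time at most $t-2u$, which exists by Step~1, and put $U=t-\tau_{\alpha'}\ge 2u$. The next element of $G$ has time in $(t-2u,t+u]$. By~\eqref{gap} and the maximality of $u$,
\[
\theta(U-2u)/\sqrt2\le D(U)<\theta U/2 .
\]
Hence $U<7u$, and $L'=\tau_{\beta'}-\tau_{\alpha'}$ lies in $[u,8u]$. Using~\eqref{maxi} with radius $7u$, we get
\begin{equation}\label{loc}
M_\gamma-M_{\alpha'}\le560\,\theta^2u,\qquad\sum_{k=\alpha'+1}^{\gamma}\|P(p_k-p_{k-1})\|\le280\,\epsilon u\le\theta u/4 .
\end{equation}

\noindent\emph{Step 4: a new direction.} Let $l\in\{\beta',\gamma\}$ and $\alpha'\le k\le\beta'$. Since $l\in G$,
\[
\pi_l-\pi_k\le m_l-m_k\le M_\gamma-M_{\alpha'}\le560\,\theta^2u .
\]
The nonnegative sequence $(\|p_k-p_l\|^2)_{\alpha'\le k\le\beta'}$ starts at a value at most $D(7u)^2<13\theta^2u^2$. By~\eqref{drift}, its positive increments add up to at most $560\theta^2uL'\le4480\theta^2u^2$. So it is bounded by $4500\theta^2u^2$, and its variation is at most $9000\theta^2u^2$. The difference of the sequences for $l=\beta'$ and $l=\gamma$ is $2\ip{p_k}{v}$ plus a constant. Therefore $\ip{p_k}{v}$ has variation at most $9000\theta^2u^2$ on $[\alpha',\beta']$.

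By~\eqref{loc}, $\|Pv\|\le\theta u/4$. Thus $v'=v-Pv$ satisfies $\|v'\|\ge\theta u/4$, and in particular $r<n$. Let $P'$ be the orthogonal projection onto $\operatorname{range}P+\R v'$. The variation of $P'p_k$ on $[\alpha',\beta']$ is at most
\[
\frac{\theta u}4+\frac{9000\,\theta^2u^2+(\theta u/4)^2}{\theta u/4}\le10^8\epsilon L'.
\]
We have also shown that $\|p_k-p_{\beta'}\|\le68\theta L'$ and $\pi_{\beta'}-\pi_k\le560\theta^2L'$. Hence $[\alpha',\beta']$ is an $(r+1,10^8\epsilon)$-block.
\end{proof}

\noindent We now apply this to the iterates. Strong convexity is not needed.

\begin{theorem}\label{upper}
If $F_b$ has a minimizer $x^*$, then for every starting point and every $k$,
\[
\|x^k\|_1\le\big(\|x^0\|_1+4\|x^*\|_1\big)\exp\big(4n\cdot10^{16n+7}\big).
\]
\end{theorem}
\begin{proof}
Write $\rho_k=\|x^k\|_1$ and $\rho_*=\|x^*\|_1$. If $\rho_0=\rho_*=0$, the sequence is constant by Lemma~\ref{basic}(ii), so we exclude this case. Call $k$ a record if $\rho_k>\rho_j$ for all $j<k$. It suffices to bound $\rho_k$ at records with $\rho_k>\max\{\rho_0,3\rho_*\}$. Any such record ends a list of consecutive records $k_0<\dots<k_N$ with $\rho_{k_0}\le\max\{\rho_0,3\rho_*\}<\rho_{k_1}$. Put
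\[
H_i=\rho_{k_i}+\rho_*,\qquad p_i=\frac{x^{k_i}-x^*}{H_i},\qquad\delta_i=\frac{H_i}{H_{i-1}}-1>0 .
\]
Then $\|p_i\|\le\|p_i\|_1\le1$. For $i\ge1$ we have $\|p_i\|_1\ge\frac12$, so $\|p_i\|\ge c:=1/(2\sqrt n)$.

Fix $1\le i\le l\le N$, and let $s=H_{i-1}/H_l\in(0,1)$ and $z=(1-s)x^*+sx^{k_l}$. Then
\[
F_b(z)\le F_b(x^{k_l}),\qquad\|z\|_1\ge s\rho_{k_l}-(1-s)\rho_*=\rho_{k_{i-1}} .
\]
Let $k_{i-1}\le j<k_i$. By Lemma~\ref{basic}(ii), $F_b(z)\le F_b(x^{j+1})$. If $j+1=k_i$, then $\lambda_j=b$. Otherwise $\rho_{j+1}\le\rho_{k_{i-1}}\le\|z\|_1$. In both cases~\eqref{id} gives $F_{\lambda_j}(z)\le F_{\lambda_j}(x^{j+1})$. Lemma~\ref{basic}(iii) now yields $\|x^{k_i}-z\|\le\|x^{k_{i-1}}-z\|$, that is,
\[
\|(1+\delta_i)p_i-p_l\|\le\|p_{i-1}-p_l\| .
\]
The square of the left side equals $(1+\delta_i)\|p_i-p_l\|^2+\delta_i(\pi_i-\pi_l)+\delta_i^2\pi_i$, so~\eqref{drift} holds. Finally $H_N\le H_0\exp(\sum_i\delta_i)$, and Proposition~\ref{geo} completes the proof.
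\end{proof}

\noindent Convergence now follows by the usual Fej\'er argument.

\begin{corollary}\label{conv}
If $F_b$ has a minimizer, then $x^k$ converges to a minimizer $\hat x$ of $F_\lambda$ for some $\lambda\in[a,b]$, and $\min_{1\le j\le k}\|d^j\|\le\sqrt2\,\|x^0-\hat x\|/k$.
\end{corollary}
\begin{proof}
By Theorem~\ref{upper} there is an accumulation point $\hat x$. Lemma~\ref{basic}(ii) and (iii) give
\[
\|x^{k+1}-\hat x\|^2+\sum_{j>k}\|d^j\|^2\le\|x^k-\hat x\|^2 .
\]
Hence $x^k\to\hat x$ and $\sum_jj\|d^j\|^2\le\|x^0-\hat x\|^2$, which implies the rate. Passing to the limit in Lemma~\ref{basic}(i), along a subsequence with $\lambda_k\to\lambda$, shows that $\hat x$ minimizes $F_\lambda$.
\end{proof}

\noindent With $x^0=0$, these two results give the upper bound in Theorem~\ref{main}.

\section{Worst-case examples}\label{s5}

In this section, we prove the lower bounds. The examples alternate two kinds of moves. The first raises the $\ell_1$ norm while it approaches $x^*$. The second recedes from $x^*$ while the ratchet keeps the $\ell_1$ norm fixed. We first describe polygons that the method can be made to follow, and then construct polygons with a large gain. The idea of prescribing a path and fitting a convex function to it is familiar from~\cite{BP,DL}.

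\medskip
\noindent Put $w=\one/\sqrt n$, and let $\Pi(v)=v+\ip{w}{v}_-\,w$ be the projection onto the half-space $\{\ip{w}{\cdot}\ge0\}$. The map $\Pi$ is monotone, $1$-Lipschitz and positively homogeneous, and $\ip{v}{\Pi(v)}=\|\Pi(v)\|^2$.

\begin{definition}[Staircase]
A staircase with $N$ steps consists of points $X_{-1}=0$ and $X_0,\dots,X_N\in\R^n_{++}$, and of vectors $u_0=w,u_1,\dots,u_{N-1}$, such that for $0\le j<l\le N$
\[
0\ne X_j-X_{j-1}\text{ is a positive multiple of }\Pi(u_j),\qquad\ip{u_j}{X_l-X_j}>0 .
\]
Its gain is $\|X_{N-1}\|_1/\|X_N\|_1$.
\end{definition}

\noindent The method will follow the polygon up to $X_{N-1}$, whereas $X_N$ will be the minimizer $x^*$. For positive weights $\kappa_0=1,\kappa_1,\dots,\kappa_{N-1}$, define
\[
\ell_j(x)=\kappa_j\ip{u_j}{X_j-x},\qquad\ell(x)=(\ell_j(x))_{j<N}=\ell(0)-Ax,\qquad Y(x)=\Pi\big(A^\top\ell(x)_+\big).
\]
The vector field $Y$ is globally Lipschitz, and $\ell(X_N)\le0$.

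\begin{lemma}\label{flow}
For every staircase and every $\delta>0$, there are $\kappa_1,\dots,\kappa_{N-1}\in(0,\delta)$ and $T,c_1>0$ such that the solution of $\dot x=Y(x)$, $x(0)=0$, satisfies $\|x(T)-X_{N-1}\|<\delta$ and $x(t)\ge c_1t\one$ on $[0,T]$.
\end{lemma}
\begin{proof}
We prove by induction on $j$ the same statement with only $\ell_0,\dots,\ell_j$ present and with target $X_j$. For $j=0$ the solution is $(1-e^{-t})X_0$.

Let $j\ge1$. Apply the statement for $j-1$ with a small $\delta'\le\delta$, and call the resulting time $T'$. By Gronwall's inequality, adding $\ell_j$ changes the solution by $O(\kappa_j^2t)$ on $[0,T']$. For small $\kappa_j$ we therefore keep the lower bound on $[0,T']$, with a smaller constant, and the inequality $\|x(T')-X_{j-1}\|<\delta'$.

The segment $[X_{j-1},X_j]$ has a neighborhood in $\R^n_{++}$, independent of the weights, on which $\ell_0,\dots,\ell_{j-2}$ are negative. There the velocity has the form $V=\Pi(su_{j-1}+s'u_j)$ with $s,s'\ge0$. If $s'>0$, the monotonicity of $\Pi$ gives
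\[
\ip{u_{j-1}}{V}\ge s'\ip{u_{j-1}}{\Pi(u_j)}>0 .
\]
If $s'=0<s$, then $\ip{u_{j-1}}{V}=s\|\Pi(u_{j-1})\|^2>0$. By compactness and homogeneity, $\ip{u_{j-1}}{V}\ge c_2(s+s')$ and $\|V\|\le c_3(s+s')$, where $c_2,c_3>0$ do not depend on the weights. Moreover, $s'$ is bounded away from zero near $X_{j-1}$, because $\ell_j(X_{j-1})>0$.

It follows that at some finite time $t\ge T'$ the solution lies in $\{\ell_{j-1}\le0\}$, having stayed within $O(\delta')$ of $X_{j-1}$. By uniqueness, it then moves on a straight line in the direction $X_j-X_{j-1}$, along which $\ell_{j-1}$ decreases. It tends to a point of the hyperplane $\{\ell_j=0\}$ at distance $O(\delta')$ from $X_j$. The implied constants do not depend on the weights, so a sufficiently small $\delta'$ completes the induction.
\end{proof}

\noindent The next result identifies the iteration for a suitable family of losses.

\begin{lemma}\label{red}
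Let $\varphi\ge0$ be convex with a $1$-Lipschitz gradient and $2\varphi(0)<(b-a)^2$. For $f(x)=\varphi(x)-b\ip{\one}{x}$ and $x^0=0$, there are $\nu_k\ge0$ with
\begin{equation}\label{kkt}
x^{k+1}=\big(x^k-\nabla\varphi(x^k)+\nu_k\one\big)_+,\qquad\ip{\one}{d^k}\ge0,\qquad\nu_k\ip{\one}{d^k}=0 .
\end{equation}
Moreover, $\varphi(x^k)\le\varphi(0)$ and $\sum_k\|d^k\|^2\le2\varphi(0)$.
\end{lemma}
\begin{proof}
We have $F_b\ge\varphi$, with equality on the nonnegative orthant. Suppose $x^k\ge0$. Then $\|\nabla\varphi(x^k)\|^2\le2\varphi(x^k)\le2\varphi(0)<(b-a)^2$, so $x^k-\nabla f(x^k)$ has positive coordinates. Lemma~\ref{basic}(i) gives the formula for $x^{k+1}$ with $\nu_k=b-\lambda_k$, and in particular $x^{k+1}\ge0$. If $\lambda_k=a$, every coordinate increases, so the norm can never decrease. If the norm increases, then $\nu_k=0$. The last assertions follow from Lemma~\ref{basic}(ii).
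\end{proof}

\begin{proposition}\label{real}
If $\R^n$ contains a staircase with $N$ steps and gain $\Gamma$, then $\Omega_n\ge\Gamma$. If also $8N\le n$, then $\Omega^Q_{n+N}\ge\Gamma$.
\end{proposition}
\begin{proof}
Suppose that $\varphi$ is as in Lemma~\ref{red}, that $\nabla\varphi$ has Lipschitz constant less than $1$, and that $\varphi$ vanishes at a nonzero point $x^*\ge0$. Add $\mu\|x-x^*\|^2$ to $\varphi$, with $\mu>0$ small. Then the hypotheses of the lemma persist, $f$ becomes strongly convex, and $x^*$ is the unique minimizer of $F_b$. By~\eqref{kkt}, $\|\hat x\|_1\ge\|x^k\|_1$ for every $k$. Each iterate depends continuously on $\mu\geq0$, since the subproblem is $1$-strongly convex and continuous in its data. So it suffices to find such a $\varphi$, quadratic for the second assertion, for which some ratio $\|x^k\|_1/\|x^*\|_1$ is nearly $\Gamma$ or larger. Fix a small $\delta$ and take the weights and the time $T$ from Lemma~\ref{flow}.

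\medskip
\noindent\emph{First assertion.} Let $\varphi=\frac\varepsilon2\|\ell(\cdot)_+\|^2$ with $\varepsilon$ small, and $x^*=X_N$. By~\eqref{kkt}, $x^{k+1}$ is the projection of $x^k-\nabla\varphi(x^k)$ onto $\{x\ge0:\ip{\one}{x-x^k}\ge0\}$. Hence it equals the Euler step $x^k+\varepsilon Y(x^k)$ whenever the latter is nonnegative. For $k\varepsilon\le T$, the $k$th Euler point differs from $x(k\varepsilon)\ge c_1k\varepsilon\one$ by $O(k\varepsilon^2)$. For small $\varepsilon$ the Euler points are thus nonnegative, they coincide with the iterates, and one of them is within $2\delta$ of $X_{N-1}$.

\medskip
\noindent\emph{Second assertion.} We replace the positive parts by fast slack variables. On $\R^n\times\R^N$ let
\[
\varphi(x,y)=\tfrac14\|y+\varepsilon\ell(x)\|^2 .
\]
For small $\varepsilon$ this quadratic satisfies the above hypotheses. It vanishes at $(X_N,-\varepsilon\ell(X_N))\ge0$, whose $\ell_1$ norm tends to $\|X_N\|_1$ as $\varepsilon\to0$. Write $d^k=(\Delta x^k,\Delta y^k)$ and $r^k=y^k+\varepsilon\ell(x^k)$. Lemma~\ref{red} gives $\|r^k\|\le\varepsilon\|\ell(0)\|$, $\sum_k\|d^k\|^2=O(\varepsilon^2)$ and
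\begin{equation}\label{xy}
x^{k+1}=\big(x^k+\tfrac\varepsilon2A^\top r^k+\nu_k\one\big)_+,\qquad y^{k+1}=\big(\tfrac12(y^k-\varepsilon\ell(x^k))+\nu_k\one\big)_+ .
\end{equation}
Let $K\le2T/\varepsilon^2$, and assume that the positive part in the first formula is inactive for all $k<K$. Below, sums run over $k<K$, and implied constants do not depend on $\varepsilon$ or $K$. By~\eqref{kkt},
\begin{equation}\label{nu}
\Delta x^k=\tfrac\varepsilon2A^\top r^k+\nu_k\one,\qquad\nu_k=\tfrac1n\big(\tfrac\varepsilon2\ip{\one}{A^\top r^k}+\ip{\one}{\Delta y^k}\big)_- .
\end{equation}
The Cauchy--Schwarz inequality gives $\sum\|d^k\|=O(1)$, and hence $\sum\nu_k=O(1)$. Put $S=\sum\|\Delta y^k\|_1$. By~\eqref{nu}, $\sum_{k\ge1}|\nu_k-\nu_{k-1}|\le2S/n+O(\varepsilon)$. By~\eqref{xy},
\[
\|\Delta y^k\|_1\le\tfrac12\|\Delta y^{k-1}\|_1+N|\nu_k-\nu_{k-1}|+O(\varepsilon\|\Delta x^{k-1}\|).
\]
Since $\Delta y^0=O(\varepsilon)$, summation gives $S\le(\frac12+\frac{2N}n)S+O(\varepsilon)$. Therefore $S=O(\varepsilon)$.

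The map $y\mapsto\frac12(y-\varepsilon\ell(x^k))_+$ is a $\frac12$-contraction with fixed point $\varepsilon\ell(x^k)_-$. Consequently,
\[
\|r^k-\varepsilon\ell(x^k)_+\|=\|y^k-\varepsilon\ell(x^k)_-\|\le2\big(\|\Delta y^k\|+\sqrt N\nu_k\big).
\]
Also, $\|\Delta x^k-\Pi(\frac\varepsilon2A^\top r^k)\|\le\|\Delta y^k\|_1$ by~\eqref{nu}. These two estimates give
\[
\sum\big\|\Delta x^k-\tfrac{\varepsilon^2}2Y(x^k)\big\|=O(\varepsilon),
\]
and the discrete Gronwall inequality yields $x^K=x(K\varepsilon^2/2)+O(\varepsilon)$.

It remains to check that the positive part is inactive at step $K$ too. Suppose first that $\ell_0(x^K)\ge\ell_0(0)/2$. Then $r_0^K\ge\varepsilon\ell_0(0)/2$, while $|r_j^K|\le\varepsilon\|\ell(0)\|$. If $\delta$ was chosen small enough in terms of the staircase, the vector $A^\top r^K=r_0^Kw+\sum_{j\ge1}r_j^K\kappa_ju_j$ is positive. Suppose next that $\ell_0(x^K)<\ell_0(0)/2$. Then $\|x^K\|\ge\ell_0(0)/2$, so $K\varepsilon^2$ is bounded away from zero. By Lemma~\ref{flow} the coordinates of $x^K$ are then bounded away from zero, whereas $\varepsilon A^\top r^K=O(\varepsilon^2)$. By induction we reach $K=\lfloor2T/\varepsilon^2\rfloor$, where $\|x^K-X_{N-1}\|<2\delta$ for small $\varepsilon$.
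\end{proof}

\noindent The following lemma is the source of the extra exponential. It turns a long self-contracted polygon into a staircase.

\begin{lemma}\label{lift}
Let $N\ge2$ and $\eta,\varsigma\in(0,1]$. Let $e\perp w$ be a unit vector, and let $\xi_0,\dots,\xi_N$ be orthogonal to $e$ and $w$, with $\varsigma(\|\xi_j\|_\infty+2\|e\|_\infty)<n^{-1/2}$. Put $\Delta\xi_j=\xi_j-\xi_{j-1}$, and assume that for $1\le j<l\le N$
\begin{equation}\label{xi}
\ip{\Delta\xi_j}{\xi_l-\xi_j}>\eta^2,\qquad\ip{\xi_j}{\xi_l-\xi_j}\ge0,\qquad0\le\ip{\Delta\xi_j}{\xi_j}\le\eta/2 .
\end{equation}
Then $\R^n$ contains a staircase with $N$ steps and gain at least $\frac13\exp\big(\varsigma^2\eta(N-1)/16\big)$.
\end{lemma}
\begin{proof}
We add a zigzag in the direction $e$. Put $p_j=\varsigma(\xi_j+e)$ for odd $j$ and $p_j=\varsigma(\xi_j+(1+\eta)e)$ for even $j$. Then $\|p_j\|<1$ and $w\pm p_j\in\R^n_{++}$. For $1\le j<N$, let
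\[
v_j=p_j-p_{j-1},\qquad\gamma_j=\frac{\ip{v_j}{p_j}_-}{1+\|p_j\|^2},\qquad u_j=v_j+\gamma_j(w+p_j)-\ip{v_j}{p_j}_+\,w .
\]
These definitions give $\ip{u_j}{w+p_j}=0$ and $\Pi(u_j)=v_j+\gamma_j(w+p_j)\ne0$.

Let $j<l\le N$. By~\eqref{xi}, $\ip{v_j}{p_l-p_j}>0$. For even $j$ we have $\gamma_j=0$. For odd $j$ we have $\ip{v_j}{p_j}\le-\varsigma^2\eta/2$, hence $\gamma_j\ge\varsigma^2\eta/4$, and also $\ip{p_j}{p_l-p_j}\ge0$. In both cases,
\begin{equation}\label{ahead}
\ip{u_j}{w+p_l}=\ip{v_j+\gamma_jp_j}{p_l-p_j}>0 .
\end{equation}
Set $h_0=1$, $h_j=(1+\gamma_j)h_{j-1}$ for $1\le j<N$, and $h_N=2$. Define
\[
X_j=h_j(w+p_j)+(w-p_0)\in\R^n_{++}\qquad(0\le j\le N).
\]
For $1\le j<N$ we have $X_j-X_{j-1}=h_{j-1}\Pi(u_j)$, and $\ip{u_j}{X_l-X_j}=h_l\ip{u_j}{w+p_l}>0$ by~\eqref{ahead}. For $j=0$ we have $X_0=2w$ and $\ip{w}{X_l-X_0}=h_l-1>0$. So these points form a staircase, with gain $(h_{N-1}+1)/3$. There are at least $(N-1)/2$ odd indices $j<N$, and each contributes at least $\varsigma^2\eta/8$ to $\log h_{N-1}$.
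\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}]
\emph{Quadratic losses.} Let $m=8N\ge144$, and work in $\R^m$ with standard basis $e_1,\dots,e_m$. Let $e$ have its first $m/2$ coordinates equal to $m^{-1/2}$ and the others equal to $-m^{-1/2}$. The vectors $q_i=(e_{2i-1}-e_{2i})/\sqrt2$, $1\le i\le N+1$, are orthonormal and orthogonal to $e$ and $w$. Put
\[
\xi_j=m^{-1/2}\sum_{i=1}^j(q_i+q_{i+1}).
\]
The first two inner products in~\eqref{xi} equal $1/m$, the third is $2/m$ or $3/m$, and $\|\xi_j\|_\infty\le\sqrt{2/m}$. So Lemma~\ref{lift} applies with $\eta=\frac12m^{-1/2}$ and $\varsigma=\frac14$. By Proposition~\ref{real},
\[
\Omega^Q_{9N}\ge\frac13\exp\Big(\frac{N-1}{512\sqrt{8N}}\Big).
\]
An extra coordinate $x_i$ with loss $\frac12x_i^2$ stays at zero, so $\Omega_n^Q$ is nondecreasing in $n$. Taking $N=\lfloor n/9\rfloor$ proves the bound, because $3\cdot512\sqrt8<5000$.

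\medskip
\noindent\emph{General losses.} Let $J=\lfloor(n-3)/2\rfloor$. Choose $e,e'$ so that $w,e,e'$ are orthonormal, and choose mutually orthogonal planes $E_1,\dots,E_J$ orthogonal to these vectors. Let $\chi_i:\R\to E_i$ run at unit speed around a regular hexagon of side one centered at the origin, passing the vertices at integer times. Put
\[
\zeta_i(t)=(1+t)e'+\sum_{k=1}^ir_k\,\chi_k(3^kt),\qquad r_k^2=\tfrac23\,6^{-k}.
\]
The curve $\zeta_i$ is a polygon with vertices at the times in $3^{-i}\mathbb Z$. We claim that for each edge vector $v$ of $\zeta_i$, with end vertex $z$, and each later vertex $z'$,
\begin{equation}\label{margin}
\|v\|^2\ge6^{-i},\qquad\ip{v}{z'-z}\ge6^{-i}.
\end{equation}
This is clear for $i=0$. An edge of $\zeta_{i+1}$ is the orthogonal sum of one third of an edge of $\zeta_i$ and a hexagon side of squared length $r_{i+1}^2=6^{-i}/9$. This gives the first inequality. For the second, consider the vertex that lies $q\ge1$ steps after the end of this edge. By~\eqref{margin} and linear interpolation, the component $\zeta_i$ contributes at least $\frac19 6^{-i}\min\{q,3\}$ to the inner product. The hexagon contributes $\frac19 6^{-i}\sum_{k=1}^q\cos(k\pi/3)$. The last sum is $\frac12$ for $q=1$, is $0$ for $q=2$, and is never below $-\frac32$. The total is thus at least $\frac32\cdot\frac19 6^{-i}=6^{-i-1}$, which proves the claim.

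Let $N=3^J$, $\xi_j=\zeta_J(j/N)$, $\eta=\frac12 6^{-J/2}$ and $\varsigma=1/(5\sqrt n)$. Since $\|\xi_j\|<3$, the size condition in Lemma~\ref{lift} holds. The first condition in~\eqref{xi} follows from~\eqref{margin}. Since $\sum_kr_k^23^k\le\frac23$, we have
\[
\big|\ip{\zeta_J(t)}{\zeta_J(t')-\zeta_J(t)}-(1+t)(t'-t)\big|\le\tfrac23|t'-t| .
\]
This gives the second condition, and also $0\le\ip{\Delta\xi_j}{\xi_j}\le3/N$. As $N\eta=\frac12(3/2)^{J/2}$, the third condition holds for large $n$. Lemma~\ref{lift} and Proposition~\ref{real} now give
\[
\Omega_n\ge\frac13\exp\Big(\frac{(3/2)^{J/2}}{1600\,n}\Big).
\]
Since $(3/2)^{1/4}>1.1$, the proof is complete.
\end{proof}

\begin{remark}\label{cost}
A large overshoot requires a long run on an ill-conditioned problem. The descent lemma and the optimality of $x^*$ give $F_b(0)-F_b(x^*)\le\frac12\|x^*\|^2$. By Lemma~\ref{basic}(ii), the iterates started at the origin therefore satisfy $\|x^k\|\le\sqrt k\,\|x^*\|$, and also $\|x^k-x^*\|\le\|x^*\|/\sqrt\mu$ if $f$ is $\mu$-strongly convex. A ratio $\Gamma>1$ thus needs $k\ge\Gamma^2/n$ and $1/\mu\ge(\Gamma-1)^2/n$. Theorem~\ref{main} concerns the worst case and makes no claim about typical instances.
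\end{remark}

\section{Application}\label{s6}

In this section, we consider a one-objective version of the portfolio model in~\cite{JS}. An investor holds positions $\bar x$ in $n$ risky assets, with expected returns $\mathcal R$ and positive definite covariance matrix $\Sigma$, scaled so that $\|\Sigma\|\le1$. Short sales are allowed, and a cash account absorbs the budget. The transaction cost rate is only known to lie in $[a,b]$. The choice of a trade $x$ is then IVOP$_{\ell_1}$ with
\[
f(x)=\tfrac12(\bar x+x)^\top\Sigma(\bar x+x)-\mathcal R^\top(\bar x+x).
\]
The point $x^0=0$ is the current portfolio, and $\|x\|_1$ is the turnover.

\medskip
\noindent Every quadratic in the definition of $\Omega_n^Q$ has this form up to a constant, and it is also a least squares loss up to a constant. Hence, however precisely the cost rate is known, there are markets in which the method selects a turnover $\exp(c\sqrt n)$ times the least turnover of a Pareto optimal trade, where $c>0$ is absolute. The same holds for the $\ell_1$ norm of the lasso solution selected under an interval weight. If low turnover is the aim, one should run the scalar method with the weight $b$, which converges to $x^*$.

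\section{Conclusion}\label{s7}

We have determined the order of the worst-case overshoot of the proximal gradient method with an interval valued $\ell_1$ weight. It is finite in every dimension, and it grows doubly exponentially for every interval of positive width. The constants $1.1$ and $10^{17}$ have not been optimized, and the sharp base remains unknown. For quadratic losses we do not know the true order, which lies between $\exp(c\sqrt n)$ and the general bound. It would also be useful to extend the upper bound to unscaled problems on which the line search backtracks.

\end{document}
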